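\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\ninf}[1]{\Vert #1 \Vert_{\infty}}
\newcommand{\nP}[1]{\Vert #1 \Vert_{P}}
\newcommand{\Refine}{\mathrm{Refine}}

\begin{document}
\begin{frontmatter}

\title{Randomized Matrix-Free Policy Evaluation\\ with Subpolynomial Dependence on the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Value iteration and GMRES evaluate a policy of a Markov decision process (MDP) using only products of the transition matrix with vectors. In the worst case, the number of products grows linearly with the horizon $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. We show that this growth can be avoided. We design a randomized preconditioner that is built from such products alone. For every transition matrix on $n$ states, it lets restarted GMRES reduce the residual by a factor $\alpha\le 1/2$ with $2^{O(\sqrt{\log H})}\,\mathrm{polylog}(n)\log(1/\alpha)$ products in expectation, construction included. The method uses no matrix entries, no transposed products, and no reversibility or mixing assumption. The bound holds for each outer iteration of inexact policy iteration; we do not improve the number of outer iterations. Finally, we show that every deterministic method needs $\Omega(H)$ products, already on $O(H^3)$ states. The results assume exact arithmetic and are asymptotic, with large constants.
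\end{abstract}
\begin{keyword}
Dynamic programming; Policy evaluation; GMRES; Preconditioning; Randomized algorithms.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Policy iteration (PI) solves a finite discounted MDP through a sequence of linear systems, one for each policy that it visits~\citep{bertsekas}. When the number of states $n$ is large, these systems are handed to an iterative solver. \cite{gargiani23} formalize this approach as \textit{inexact policy iteration} and select GMRES~\citep{saad} as the inner solver. They observe on a large example that the run time hardly changes when the discount factor $\gamma$ is raised, and they leave open the design of a preconditioner for policy evaluation. Further inner solvers are analyzed in~\citep{gargiani24}. Like value iteration (VI), GMRES is \textit{matrix-free}: it touches the transition matrix only by multiplying it with vectors. This raises a basic question. How many such products does policy evaluation need as the horizon $H=1/(1-\gamma)$ grows?

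To our knowledge, the best known worst-case bound for reducing the residual by a factor $\alpha$ is $O(\min\{n,H\log(1/\alpha)\})$. It is attained by reading the whole matrix or by running VI. \cite{goyal} improve $H$ to $\sqrt H$ for reversible chains. They also show that, in general, methods whose iterates stay in the span of past residuals cannot beat the rate of VI; see also~\citep{leeryu}. For general linear systems, even randomized matrix-free methods need a number of products that is polynomial in the condition number~\citep{braverman,derezinski}.

Better bounds are known with more access or more structure. Given a simulator, variance reduction uses polylogarithmically many products together with about $H^2$ samples per state~\citep{jin}. Given the entries, directed Laplacian solvers run in time nearly linear in the number of nonzeros~\citep{cohen17,cohen18}. These solvers rescale the chain by a stationary distribution and sparsify the resulting graph, so they are not matrix-free. For symmetric matrices, \cite{jambulapati} recover Laplacian preconditioners from products, at an arithmetic cost of about $n^2$.

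We prove that the matrix-free cost of policy evaluation grows more slowly than every power of $H$, up to logarithmic factors in $n$. In Section~\ref{sec:method} we design a randomized \textit{multi-horizon preconditioner}. For every transition matrix, $H\ge2$ and $\alpha\le1/2$, preconditioned GMRES in exact arithmetic meets the stopping condition of inexact PI after
\begin{equation}\label{eq:headline}
2^{O(\sqrt{\log H})}\left(\log^5 n+\log n\,\log(1/\alpha)\right)
\end{equation}
products in expectation, construction included (Subsection~\ref{sec:TA}). The remaining arithmetic is $nH^{o(1)}$ up to logarithmic factors. Consequently, a dense model with a fast product can be evaluated in much less time than it takes to list its entries. The result also covers real and complex strictly row diagonally dominant systems. In Section~\ref{sec:lower} we show that randomization is necessary: no deterministic matrix-free method improves the dimension-free residual bound of VI by more than a factor of two.

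Several ingredients are borrowed. Our row sampler is a variant of $\ell_1$-sampling from data streams~\citep{monemizadeh,andoni}, implemented with Cauchy sketches~\citep{indyk} and bit tests~\citep{cormode}. Using the solver for one diagonal shift to prepare the next appears in~\citep{kapralov,cohen16}. Crude randomized matrix powering is alternated with iterative refinement in the small-space algorithms of~\cite{cdst} and~\cite{putterman}, which build on~\citep{saks}. Our contribution is a recursion over horizons that needs only coarse, sparse samples of resolvents and that generates these samples itself, from products. Section~\ref{sec:setting} fixes the setting and the notation.

\section{Problem Setting \& Background}\label{sec:setting}

We consider an MDP with states $\{1,\dots,n\}$, $n\ge2$, finitely many actions and discount factor $\gamma\in(0,1)$. A policy $\pi$ induces a row-stochastic matrix $P^\pi$ and a cost vector $g^\pi$. Its discounted cost $V^\pi$ solves
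\begin{equation}\label{eq:eval}
(I-\gamma P^\pi)V=g^\pi .
\end{equation}
The optimal cost $V^*$ is the unique root of the Bellman residual $r(V)=V-\min_\pi\{g^\pi+\gamma P^\pi V\}$. A policy that attains this minimum is \textit{greedy} for $V$. Throughout the paper we use
\begin{equation*}
H=\frac1{1-\gamma}\,,\quad \lambda=\left\lceil\sqrt{\log_2H}\,\right\rceil,\quad b=\lceil\log_2n\rceil .
\end{equation*}
Notice that $\lambda\ge1$ and that $2^{O(\lambda)}=H^{o(1)}$ as $H\to\infty$.

\subsection{Inexact Policy Iteration}

Given $V_k$, inexact PI extracts a greedy policy $\pi_k$ and accepts any $V_{k+1}$ with
\begin{equation}\label{eq:stop}
\ninf{g^{\pi_k}-(I-\gamma P^{\pi_k})V_{k+1}}\le\alpha\ninf{r(V_k)}\,,
\end{equation}
where $\alpha\in(0,1)$ is the forcing term. Since $\pi_k$ is greedy, this asks the inner solver to reduce the residual of~\eqref{eq:eval} by the factor $\alpha$, starting from $V_k$. If $\alpha<(1-\gamma)/(1+\gamma)$ and the greedy policies are non-spurious in the sense of~\citep{gargiani23}, the iterates converge locally to $V^*$ with Q-linear rate $\alpha(1+\gamma)/(1-\gamma)$. Our subject is the cost of meeting~\eqref{eq:stop}.

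\subsection{Matrix-Free Methods and GMRES}

We drop the policy from the notation and write $J=I-\gamma P$. A \textit{product} is one evaluation of $v\mapsto Pv$ at a vector $v\in\mathbb R^n$. A \textit{matrix-free} method knows $n$, $\gamma$ and $g$, and has access to $P$ only through products. All other work is counted in \textit{operations}, namely exact arithmetic operations, comparisons, memory accesses and draws of a standard Cauchy variable.

The construction uses a single property of $P\in\mathbb R^{n\times n}$: for a known constant $C\ge1$,
\begin{equation}\label{eq:power}
\ninf{P^i}\le C\qquad\forall\, i\ge0 .
\end{equation}
Every row-stochastic matrix satisfies~\eqref{eq:power} with $C=1$. The constants hidden in $O(\cdot)$ depend only on $C$.

Let $\Phi_0$ be the initial residual and let $M$ be a matrix. After $i$ iterations, GMRES with right preconditioner $M$ has the residual $\Phi_i=p(JM)\Phi_0$ of least Euclidean norm among polynomials $p$ of degree at most $i$ with $p(0)=1$. The choice $p(z)=(1-z)^i$ gives
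\begin{equation}\label{eq:gmres}
\Vert\Phi_i\Vert_2\le\Vert I-JM\Vert_2^{\,i}\,\Vert\Phi_0\Vert_2 .
\end{equation}
Applying this to each cycle shows that~\eqref{eq:gmres} also holds for GMRES$(W)$, which restarts every $W\ge1$ iterations.

\subsection{Small Random Matrices}

A matrix with dense rows cannot in general be approximated in norm by a sparse one. We therefore work with a weaker notion. We call a random $n\times n$ matrix $E$ \textit{$(\delta,q)$-small} if, for every fixed $v\in\mathbb R^n$,
\begin{equation*}
\Pr\left[\,\ninf{Ev}>\delta\ninf v\,\right]\le q .
\end{equation*}
By conditioning, the same bound holds for a random $v$ that is independent of $E$. We use two consequences.
\begin{itemize}
\item[(S1)] If $E_1$ and $E_2$ are independent and $E_i$ is $(\delta_i,q_i)$-small, then $E_2E_1$ is $(\delta_1\delta_2,q_1+q_2)$-small.
\item[(S2)] If $E$ is $(\delta,q)$-small, then $\ninf E\le n\delta$ with probability at least $1-nq$.
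\end{itemize}
For (S1), apply $E_2$ to the vector $E_1v$. For (S2), test the $n$ coordinate vectors, which bounds every entry of $E$ by $\delta$ in absolute value.

\section{Multi-Horizon Preconditioning}\label{sec:method}

We connect the identity to $J$ through systems whose horizons grow geometrically. The parameters are
\begin{equation}\label{eq:param}
\begin{gathered}
\omega=32\,C^2\,2^{\lambda},\quad L=\lambda+5,\quad t=b+2,\\
\delta=\omega^{-4},\quad \varepsilon=\frac{\omega^{-7}}{n},\quad q=\frac{\zeta}{L\,n\,t\,2^{L+1}}\,,
\end{gathered}
\end{equation}
where $\zeta\in(0,1/2]$ is the allowed failure probability. For $\ell=0,\dots,L$ let
\begin{equation*}
h_\ell=\gamma H\omega^{\ell-L},\qquad A_\ell=I+h_\ell(I-P).
\end{equation*}
Up to scaling, $A_\ell$ is the policy evaluation matrix for the discount factor $h_\ell/(1+h_\ell)$. In particular $A_L=HJ$, while $A_0$ is close to $I$. For $\ell<L$, consecutive levels are linked by
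\begin{equation*}
B_\ell=A_\ell A_{\ell+1}^{-1}\,,\quad\text{so that}\quad A_{\ell+1}^{-1}=A_\ell^{-1}B_\ell .
\end{equation*}

When $P$ is stochastic, so is $B_\ell$. We replace it by a sparse matrix obtained by sampling its rows. This turns a solver for level $\ell$ with relative residual $\delta$ into a solver for level $\ell+1$ with relative residual $\sqrt\delta$. One step of iterative refinement then restores the accuracy $\delta$. Each level thus multiplies the horizon by $\omega$, but the cost only by two.

\subsection{Sampling Rows from Products}

Algorithm~\ref{alg:sample} samples all rows of a matrix $B$ at once, using only multiplications by $B$. It multiplies $B$ with a vector $\xi$ of Cauchy variables. An unusually large entry of $B\xi$ is typically caused by a single term, and $b$ masked copies of $\xi$ reveal the index of that term.

We write $\xi^0=\xi$. For $i=1,\dots,b$, we set $\xi^i_j=\xi_j$ if the binary digit of $j-1$ with weight $2^{i-1}$ is one, and $\xi^i_j=0$ otherwise. We also write $\theta=\arccos 0=1.57\ldots$

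\begin{algorithm}
\caption{$\mathrm{Sample}(B,\eta,q)$}\label{alg:sample}
\begin{algorithmic}[1]
\State $\rho\leftarrow16(b+1)/\eta$, \ $\tau\leftarrow16\rho/\eta$
\State $N\leftarrow\lceil10\,\theta\tau\eta^{-2}\ln(2n/q)\rceil$, \ $S\leftarrow0$ (sparse)
\For{each of $N$ independent trials}
\State draw $\xi\in\mathbb R^n$ with i.i.d.\ standard Cauchy entries
\State $y^i\leftarrow B\xi^i$ for $i=0,\dots,b$
\For{each $s$ with $|y^0_s|\ge\tau$}
\State $j\leftarrow1+\sum_{i=1}^b2^{i-1}\,\mathbf 1[\,|y^i_s|\ge\tau/2\,]$
\If{$j\le n$}
\State $S_{sj}\leftarrow S_{sj}+(\theta\tau/N)\,\mathrm{sign}(y^0_s\xi_j)$
\EndIf
\EndFor
\EndFor
\State \Return $S$
\end{algorithmic}
\end{algorithm}

\subsection{The Preconditioner}

Given matrices $Y_1,\dots,Y_d$, let $\Refine_\ell(Y_1,\dots,Y_d)$ be the linear map $v\mapsto x_d$ defined by
\begin{equation*}
x_1=Y_1v\,,\qquad x_i=x_{i-1}+Y_i\,(v-A_\ell x_{i-1}) .
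\end{equation*}
It applies each $Y_i$ once and uses $d-1$ further products. By induction on $d$,
\begin{multline}\label{eq:refine}
I-A_\ell\,\Refine_\ell(Y_1,\dots,Y_d)\\=(I-A_\ell Y_d)\cdots(I-A_\ell Y_1).
\end{multline}

Algorithm~\ref{alg:prec} builds accurate approximations $M_\ell$ of $A_\ell^{-1}$, one level after the other. Each of them gives access to an approximation of $B_\ell$, namely
\begin{equation}\label{eq:Btilde}
\tilde B_\ell=\frac1\omega\sum_{i=0}^{d-1}(\beta M_\ell)^i,\quad \beta=1-\frac1\omega,\quad d=\lceil\omega^2\rceil .
\end{equation}
We call a matrix drawn in Step~5 from $\tilde B_j$ a \textit{sample of level $j$}. Only the samples are stored. All other matrices are represented by the procedures that apply them. Every call to Sample or Cycle uses fresh randomness.

\begin{algorithm}
\caption{Multi-Horizon Preconditioner}\label{alg:prec}
\begin{algorithmic}[1]
\State \textbf{Initialization:} parameters as in~\eqref{eq:param}
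\Function{Cycle}{$\ell$}
\State \textbf{if} $\ell=0$ \textbf{then return} $I$
\For{$i=1,2$}
\State $S_i\leftarrow2C\cdot\mathrm{Sample}\big(\tfrac1{2C}\tilde B_{\ell-1},\tfrac{\delta}{4C},q\big)$
\State $Y_i\leftarrow\textsc{Cycle}(\ell-1)\,S_i$
\EndFor
\State \Return $\Refine_\ell(Y_1,Y_2)$
\EndFunction
\For{$\ell=0,\dots,L$}
\State $X_i\leftarrow\textsc{Cycle}(\ell)$ for $i=1,\dots,t$
\State $M_\ell\leftarrow\Refine_\ell(X_1,\dots,X_t)$
\EndFor
\State \Return $M=HM_L$
\end{algorithmic}
\end{algorithm}

Notice that applying $M_{\ell+1}$ never calls $M_\ell$, which serves only to draw samples. For this reason the cost of sampling and the factor $t$ do not compound across levels.

\subsection{Theoretical Analysis}\label{sec:TA}

We start with the sampler. We then bound the matrices that link the levels and analyze one cycle.

\begin{lem}\label{lm:sample}
Let $\ninf B\le1$ and $\eta,q\in(0,1/2]$. Algorithm~\ref{alg:sample} uses $N(b+1)$ multiplications by $B$ and $O(nNb)$ further operations, where $N=O(\eta^{-4}b\log(n/q))$. Its output $S$ has at most $N$ nonzeros per row, and $S-B$ is $(\eta,q)$-small.
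\end{lem}
\begin{pf}
The counts are immediate. Fix $s$ and let $p^\top$ be row $s$ of $B$. Row $s$ of $S$ is the average of $N$ independent copies of a vector $z^\top$ that is either zero or $\pm\theta\tau$ times a coordinate vector. We first show that
\begin{equation}\label{eq:bias}
\Vert\mathbb Ez-p\Vert_1\le\eta/2 .
\end{equation}
For every $a\in\mathbb R^n$, the variable $a^\top\xi$ is Cauchy with scale $\Vert a\Vert_1$. Hence, for $x>0$,
\begin{equation}\label{eq:cauchy}
\Pr[\,|a^\top\xi|\ge x\,]=\frac1\theta\arctan\frac{\Vert a\Vert_1}{x}\le\frac{\Vert a\Vert_1}{\theta x}\,.
\end{equation}
In particular $\Pr[z\ne0]\le\Vert p\Vert_1/(\theta\tau)$.

Let $\mathcal E_j$ be the event that
\begin{equation*}
|p_j\xi_j|\ge\tau+\rho\ \ \text{and}\ \ \Big|\sum_{l\ne j}p_l\xi^i_l\Big|<\rho\ \text{ for } i=0,\dots,b .
\end{equation*}
On $\mathcal E_j$ we have $|y_s^0|\ge\tau$, and $y_s^0$ has the sign of $p_j\xi_j$. Moreover, $|y^i_s|\ge\tau$ if the $i$-th digit of $j-1$ is one, and $|y^i_s|<\rho\le\tau/2$ otherwise. Step~7 therefore returns $j$, and $z=\theta\tau\,\mathrm{sign}(p_j)e_j$. This also shows that the events $\mathcal E_j$ are disjoint.

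The sums over $l\ne j$ are independent of $\xi_j$. Using~\eqref{eq:cauchy}, a union bound and $\arctan x\ge x(1-x^2)$, we obtain
\begin{align*}
\frac{|p_j|}{\theta\tau}\ge\Pr[\mathcal E_j]
&\ge\frac{|p_j|}{\theta\tau}\Big(1-\frac\rho\tau\Big)\Big(1-\frac1{\tau^2}\Big)\Big(1-\frac{b+1}\rho\Big)\\
&\ge\frac{|p_j|}{\theta\tau}\Big(1-\frac\eta4\Big),
\end{align*}
because each of the three factors is at least $1-\eta/16$. The contribution of the events $\mathcal E_j$ to $\mathbb Ez$ is thus within $\eta/4$ of $p$ in the 1-norm. The event that $z\ne0$ while no $\mathcal E_j$ occurs has probability at most $\eta/(4\theta\tau)$, so it contributes at most $\eta/4$. This proves~\eqref{eq:bias}.

Now fix $v$ with $\ninf v\le1$. We have $|z^\top v|\le\theta\tau$ and $\mathbb E(z^\top v)^2\le\theta\tau$. By Bernstein's inequality, $(Sv)_s$ deviates from its mean by more than $\eta/2$ with probability at most
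\begin{equation*}
2\exp\Big(\!-\frac{N\eta^2/4}{\theta\tau(2+2\eta/3)}\Big)\le2\exp\Big(\!-\frac{N\eta^2}{10\,\theta\tau}\Big)\le\frac qn\,.
\end{equation*}
The claim follows from~\eqref{eq:bias} and a union bound over $s$.~\qed
\end{pf}

\begin{lem}\label{lm:ladder}
Assume~\eqref{eq:power}. Then $\ninf{I-A_0}\le\delta$, and the following statements hold for every $\ell<L$.
\begin{itemize}
\item[(i)] $\ninf{B_\ell}\le C$ and $\ninf{B_\ell^{-1}}\le2C\omega$.
\item[(ii)] If $\ninf{I-A_\ell M_\ell}\le\varepsilon$, then $\ninf{\tilde B_\ell-B_\ell}\le\delta/2$.
\end{itemize}
\end{lem}
\begin{pf}
Since $\omega^\lambda\ge2^{\lambda^2}\ge H$, we have $h_0\le\omega^{-5}$. Therefore $\ninf{I-A_0}\le2C\omega^{-5}\le\delta$.

Define the norm $\nP v=\sup_{i\ge0}\ninf{P^iv}$. It satisfies $\ninf v\le\nP v\le C\ninf v$, so the two induced matrix norms differ by at most a factor $C$. In addition $\nP P\le1$. By the Neumann series,
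\begin{equation*}
A_\ell^{-1}=\frac1{1+h_\ell}\sum_{i\ge0}\Big(\frac{h_\ell}{1+h_\ell}\Big)^iP^i,
\end{equation*}
and hence $\nP{A_\ell^{-1}}\le1$ at every level. From the identity $A_{\ell+1}=\omega A_\ell-(\omega-1)I$ we obtain
\begin{equation}\label{eq:Bforms}
B_\ell=\frac1\omega I+\beta A_{\ell+1}^{-1}\,,\qquad B_\ell^{-1}=\omega\left(I-\beta A_\ell^{-1}\right).
\end{equation}
Thus $\nP{B_\ell}\le1$ and $\nP{B_\ell^{-1}}\le2\omega$, which gives (i).

For (ii), write $R=A_\ell^{-1}$. Then $M_\ell-R=R(A_\ell M_\ell-I)$, so $\nP{M_\ell-R}\le C\varepsilon$. Let $d=\lceil\omega^2\rceil\le2\omega^2$. Since $dC\varepsilon\le1$, for all $i\le d$ we have
\begin{equation*}
\nP{M_\ell^i-R^i}\le(1+C\varepsilon)^i-1\le2dC\varepsilon .
\end{equation*}
The second identity in~\eqref{eq:Bforms} gives $B_\ell=\omega^{-1}\sum_{i\ge0}\beta^iR^i$. The weights $\omega^{-1}\beta^i$ sum to one, and those with $i\ge d$ sum to $\beta^d\le e^{-\omega}$. Therefore
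\begin{equation*}
\ninf{\tilde B_\ell-B_\ell}\le Ce^{-\omega}+4C^2\omega^2\varepsilon\le\frac\delta4+\frac\delta4\,,
\end{equation*}
where the last step uses $\omega\ge64\,C^2$ and $\varepsilon\le\omega^{-7}$.~\qed
\end{pf}

The next lemma is the core of the analysis. It shows that the error of a cycle does not grow with the level, although the samples have accuracy only $\delta=H^{-o(1)}$.

\begin{lem}\label{lm:cycle}
Assume~\eqref{eq:power} and let $\ell\le L$. Fix matrices $M_j$ with $\ninf{I-A_jM_j}\le\varepsilon$ for all $j<\ell$, and let $X$ be the output of $\textsc{Cycle}(\ell)$. Then $I-A_\ell X$ is $(\delta,q_\ell)$-small, where $q_\ell=(2^{\ell+1}-2)q$.
\end{lem}
\begin{pf}
We proceed by induction. For $\ell=0$ we have $X=I$, and the claim is part of Lemma~\ref{lm:ladder}. Suppose that it holds for $\ell$, and consider a call to $\textsc{Cycle}(\ell+1)$. Each matrix formed in Step~6 has the form $Y=XS$, where $X$ is an output of $\textsc{Cycle}(\ell)$ and $S$ is a sample of level $\ell$. As the $M_j$ are fixed, $X$ and $S$ are independent.

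By Lemma~\ref{lm:ladder}, $\ninf{\tilde B_\ell}\le2C$. Lemma~\ref{lm:sample} then shows that $S-\tilde B_\ell$ is $(\delta/2,q)$-small. By Lemma~\ref{lm:ladder}(ii), $S-B_\ell$ is $(\delta,q)$-small.

Since $A_{\ell+1}=B_\ell^{-1}A_\ell$, we can write
\begin{equation}\label{eq:key}
I-A_{\ell+1}XS=B_\ell^{-1}\big[(B_\ell-S)+(I-A_\ell X)S\big].
\end{equation}
Fix $v$ with $\ninf v\le1$. Except with probability $q$ we have $\ninf{(B_\ell-S)v}\le\delta$, and then $\ninf{Sv}\le2C$. With probability at least $1-q-q_\ell$,
\begin{align*}
\ninf{(I-A_{\ell+1}Y)v}
&\overset{(a)}{\le}2C\omega\big(\delta+\ninf{(I-A_\ell X)Sv}\big)\\
&\overset{(b)}{\le}2C\omega\,(\delta+2C\delta)\\
&\overset{(c)}{\le}\omega^2\delta=\sqrt\delta\,.
\end{align*}
Here $(a)$ follows from~\eqref{eq:key} and Lemma~\ref{lm:ladder}(i), $(b)$ from the induction hypothesis applied to $Sv$, which is independent of $X$, and $(c)$ from $6C^2\le\omega$.

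The matrices $I-A_{\ell+1}Y_1$ and $I-A_{\ell+1}Y_2$ are therefore $(\sqrt\delta,q+q_\ell)$-small, and they are independent. By~\eqref{eq:refine} and (S1), the residual matrix of $\textsc{Cycle}(\ell+1)$ is $(\delta,2q+2q_\ell)$-small. Finally, $2q+2q_\ell=q_{\ell+1}$.~\qed
\end{pf}

We can now state the main result.

\begin{thm}[matrix-free preconditioner]\label{th:main}
Let $P\in\mathbb R^{n\times n}$ satisfy~\eqref{eq:power}, and let $\gamma\in(0,1)$ and $\zeta\in(0,1/2]$. With probability at least $1-\zeta$, Algorithm~\ref{alg:prec} returns a linear map $M$ with
\begin{equation}\label{eq:main}
\ninf{I-(I-\gamma P)M}\le\frac1{4n}\,.
\end{equation}
The following cost bounds hold for every outcome.
\begin{itemize}
\item[(i)] Applying $M$ to a vector takes $O(2^\lambda\log n)$ products and $n\,2^{O(\lambda)}\log^3(n/\zeta)$ operations.
\item[(ii)] Constructing $M$ takes $2^{O(\lambda)}\log^5(n/\zeta)$ products and $n\,2^{O(\lambda)}\log^7(n/\zeta)$ operations.
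\end{itemize}
\end{thm}
\begin{pf}
Call $M_\ell$ \textit{accurate} if $\ninf{I-A_\ell M_\ell}\le\varepsilon$. Condition on all random choices made before pass $\ell$ of the main loop, and suppose that $M_0,\dots,M_{\ell-1}$ are accurate. Under this conditioning, $X_1,\dots,X_t$ are independent and satisfy Lemma~\ref{lm:cycle}. By~\eqref{eq:refine} and (S1), $I-A_\ell M_\ell$ is $(\delta^t,tq_\ell)$-small. By (S2),
\begin{equation*}
\ninf{I-A_\ell M_\ell}\le n\delta^t=n\,\omega^{-8-4b}\le\varepsilon\,,
\end{equation*}
except with probability $ntq_\ell$. This probability is zero for $\ell=0$ and at most $\zeta/L$ otherwise. Hence all $M_\ell$ are accurate with probability at least $1-\zeta$. Since $JM=A_LM_L$ and $\varepsilon\le1/(4n)$, this proves~\eqref{eq:main}.

We turn to the costs. All calls to Algorithm~\ref{alg:sample} use $\eta=\delta/(4C)$. By~\eqref{eq:param}, their number of trials is
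\begin{equation*}
N=2^{O(\lambda)}\log^2(n/\zeta).
\end{equation*}
By induction, an output of $\textsc{Cycle}(\ell)$ contains $2^{\ell-j}$ samples of level $j$ for each $j<\ell$. Applying it uses each sample once and takes $2^\ell-1$ products. Consequently, applying $M_\ell$ takes at most $t2^\ell$ products and $O(nNt2^\ell)$ operations. The case $\ell=L$ gives (i).

By~\eqref{eq:Btilde}, a multiplication by $\tilde B_j$ applies $M_j$ at most $\omega^2$ times. Drawing one sample of level $j$ therefore takes at most $N(b+1)\,\omega^2t2^j$ products. Pass $\ell$ draws $t2^{\ell-j}$ such samples. The total number of products is at most
\begin{multline*}
\sum_{\ell=1}^L\sum_{j=0}^{\ell-1}t2^{\ell-j}\cdot N(b+1)\,\omega^2t2^j\\
\le L\,2^{L+1}\omega^2t^2(b+1)N=2^{O(\lambda)}\log^5(n/\zeta).
\end{multline*}
The same sum, multiplied by $O(nN)$, bounds the number of operations. This gives (ii).~\qed
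\end{pf}

Since~\eqref{eq:main} is a bound in operator norm, one preconditioner serves all right-hand sides, including those that GMRES generates from $M$ itself.

We obtain the following inner solver for inexact PI. Build $M$ for $P^{\pi_k}$ with $\zeta=1/2$. Then run right-preconditioned GMRES$(W)$ from $V_k$ for at most $i_\alpha=\lceil\log_2(1/\alpha)\rceil$ iterations. If this does not produce an iterate that satisfies~\eqref{eq:stop}, start again with a new $M$.

\begin{thm}[cost of an outer iteration]\label{th:ipi}
Consider any finite MDP, any $\gamma,\alpha\in(0,1)$ and any $W\ge1$. In every outer iteration, the inner solver above almost surely returns an iterate that satisfies~\eqref{eq:stop}. In expectation it uses
\begin{equation*}
2^{O(\lambda)}\left(\log^5n+i_\alpha\log n\right)
\end{equation*}
products with $P^{\pi_k}$ and $n\,2^{O(\lambda)}\big(\log^7n+i_\alpha(W+\log^3n)\big)$ operations. The hidden constants are absolute.
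\end{thm}
\begin{pf}
The matrix $P^{\pi_k}$ satisfies~\eqref{eq:power} with $C=1$. If~\eqref{eq:main} holds, then $\Vert I-JM\Vert_2\le\sqrt n\,\ninf{I-JM}\le1/(4\sqrt n)$. By~\eqref{eq:gmres}, for $i\ge1$,
\begin{equation*}
\ninf{\Phi_i}\le(4\sqrt n)^{-i}\sqrt n\,\ninf{\Phi_0}\le2^{-i}\ninf{r(V_k)}\,.
\end{equation*}
Thus~\eqref{eq:stop} is met within $i_\alpha$ iterations. Conditionally on the past, every attempt succeeds with probability at least $1/2$, so the expected number of attempts is at most two. One iteration of GMRES$(W)$, including the stopping test, applies $M$ and $J$ a bounded number of times and takes $O(nW)$ further operations. The bounds now follow from Theorem~\ref{th:main}.~\qed
\end{pf}

Theorem~\ref{th:ipi} proves~\eqref{eq:headline}. Every accepted iterate satisfies~\eqref{eq:stop}, so any convergence guarantee for inexact PI that rests on this condition is inherited. Forcing terms as small as $H^{-O(1)}$ cost an extra factor $O(\log H)$, which is absorbed in $2^{O(\lambda)}$.

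\begin{rem}[dense models]
Suppose that the next state is $f(s,a)+w$ modulo $n$, where the noise $w$ has an arbitrary fixed law. Then $P^\pi$ can have $n^2$ nonzeros, but a product costs $O(n\log n)$ by the fast Fourier transform. Up to logarithmic factors, the bound for VI is $nH$ operations, a solver that reads all entries needs $n^2$, and Theorem~\ref{th:ipi} gives $nH^{o(1)}$.
\end{rem}

\begin{rem}[other linear systems]
Let $A$ have a known nonsingular diagonal $D$ and satisfy $\sum_{j\ne i}|A_{ij}|\le\gamma|A_{ii}|$ for all $i$. Then $D^{-1}A=I-\gamma P$ with $\ninf P\le1$. Theorem~\ref{th:main} applies with $C=1$ if $A$ is real. If $A$ is complex, it applies with $C=\sqrt2$ after separating real and imaginary parts.

Undiscounted problems are covered as well. Let $P$ be substochastic with $\ninf{(I-P)^{-1}}\le\bar H$, and build $M$ for $H=4\bar H$. Then $(I-P)M=(I-H^{-1}PJ^{-1})JM$ and $\ninf{J^{-1}}\le\bar H$. Hence~\eqref{eq:main} gives $\ninf{I-(I-P)M}\le1/2$.
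\end{rem}

\section{Comparison with Deterministic Methods}\label{sec:lower}

Starting from zero, VI reaches a residual of at most $\gamma^{k+1}\ninf g$ with $k$ products. The following theorem shows that no deterministic matrix-free method does much better, even with arbitrary query vectors and unlimited computation. The proof adapts the resisting oracle of~\cite{nemirovski} to stochastic matrices.

\begin{thm}[randomization is necessary]\label{th:lower}
Let $\gamma\in(0,1)$, $k\ge1$ and $n=4k^2(k+2)$. There is a cost vector $g$ with $\ninf g=1$ and the following property. For every deterministic matrix-free method that uses at most $k$ products, there is a row-stochastic $P$ on which its output $V$ satisfies
\begin{equation*}
\ninf{g-(I-\gamma P)V}\ge\gamma^{k+1}/2 .
\end{equation*}
\end{thm}
\begin{pf}
Let $w=2k^2$. The states are the triples $(\ell,i,a)$ with layer $\ell\in\{0,\dots,k+1\}$, index $i\in\{1,\dots,w\}$ and sign $a=\pm1$. The states of layer $0$ are absorbing and have cost $a$. All other costs are zero. Let $\sigma_0=\mathbf 1$ and let $\sigma_1,\dots,\sigma_{k+1}\in[-1,1]^w$. For $\ell\ge1$, the state $(\ell,i,a)$ moves to $(\ell-1,j,a')$ with probability
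\begin{equation*}
\frac{1+a\,a'\,\sigma_\ell(i)\,\sigma_{\ell-1}(j)}{2w}\,.
\end{equation*}
These numbers are nonnegative and sum to one.

For a vector $v$, let $\mu_\ell(v)$ be its mean on layer $\ell$, and let $\Delta_\ell(v)\in\mathbb R^w$ have entries $(v(\ell,j,1)-v(\ell,j,-1))/2$. For $\ell\ge1$,
\begin{equation}\label{eq:oracle}
(Pv)(\ell,i,a)=\mu_{\ell-1}(v)+\frac{a\,\sigma_\ell(i)}{w}\,\sigma_{\ell-1}^\top\Delta_{\ell-1}(v).
\end{equation}

We may assume that the method makes exactly $k$ queries $v^1,\dots,v^k$. When $v^\ell$ arrives, we choose $\sigma_\ell$ to be a vertex of the nonempty polytope
\begin{equation*}
\left\{\sigma\in[-1,1]^w:\ \sigma^\top\Delta_\ell(v^u)=0\ \text{ for }u=1,\dots,\ell\right\}.
\end{equation*}
A vertex has at least $w-\ell$ entries equal to $\pm1$, so $\Vert\sigma_\ell\Vert_2^2\ge w-k$. For the query $v^u$, the last term of~\eqref{eq:oracle} vanishes on all layers $\ell>u$. The answer therefore depends only on $\sigma_0,\dots,\sigma_u$, which have already been chosen. In particular, both choices $\sigma_{k+1}=\pm\mathbf 1$ are consistent with all answers.

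By~\eqref{eq:oracle} and induction on $\ell$, the exact solution is
\begin{equation*}
(J^{-1}g)(\ell,i,a)=a\,\sigma_\ell(i)\,H\gamma^\ell\prod_{u=0}^{\ell-1}\frac{\Vert\sigma_u\Vert_2^2}{w}\,.
\end{equation*}
For $\ell=k+1$, the product is at least $(1-k/w)^k\ge1/2$. The two choices of $\sigma_{k+1}$ give opposite values on this layer. For one of them, $\ninf{V-J^{-1}g}\ge H\gamma^{k+1}/2$. The claim follows from $\ninf{J^{-1}}\le H$.~\qed
\end{pf}

Since $\ln(1/\gamma)\le1/(H-1)$, the residual in Theorem~\ref{th:lower} exceeds $1/4$ whenever $k+1<(H-1)\ln2$. For $\alpha=1/4$ and a suitable $n=O(H^3)$, deterministic matrix-free methods, unpreconditioned GMRES included, thus need $\Omega(H)$ products. On the same instances, Theorem~\ref{th:ipi} gives $2^{O(\sqrt{\log H})}$.

\section{Conclusions \& Future Work}

We have constructed a randomized preconditioner for policy evaluation that needs the same access to the model as GMRES. On every finite MDP, it brings the expected number of products in an inexact policy evaluation step to $H^{o(1)}$, up to logarithmic factors in $n$ and $1/\alpha$. The linear dependence on the horizon is therefore a limitation of deterministic methods, and not of matrix-free access.

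The results have three limitations. They assume exact arithmetic. They do not reduce the number of outer iterations. Finally, the parameters in~\eqref{eq:param} were chosen to keep the proofs short, and the resulting bound is not competitive at the discount factors used in practice. Future work includes a rounding error analysis, variants with practical constants, and deciding whether the factor $2^{O(\sqrt{\log H})}$ can be replaced by a power of $\log H$.

\begin{thebibliography}{99}

\bibitem[Andoni et~al.(2011)]{andoni}
Andoni, A., Krauthgamer, R., and Onak, K. (2011). Streaming algorithms via precision sampling. In \emph{Proc. FOCS}.

\bibitem[Bertsekas(2012)]{bertsekas}
Bertsekas, D.P. (2012). \emph{Dynamic Programming and Optimal Control}, vol.~II, 4th ed. Athena Scientific.

\bibitem[Braverman et~al.(2020)]{braverman}
Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. In \emph{Proc. COLT}.

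\bibitem[Cohen et~al.(2023)]{cdst}
Cohen, G., Doron, D., Sberlo, O., and Ta-Shma, A. (2023). Approximating iterated multiplication of stochastic matrices in small space. In \emph{Proc. STOC}.

\bibitem[Cohen et~al.(2016)]{cohen16}
Cohen, M.B., Kelner, J., Peebles, J., Peng, R., Sidford, A., and Vladu, A. (2016). Faster algorithms for computing the stationary distribution, simulating random walks, and more. In \emph{Proc. FOCS}.

\bibitem[Cohen et~al.(2017)]{cohen17}
Cohen, M.B., Kelner, J., Peebles, J., Peng, R., Rao, A.B., Sidford, A., and Vladu, A. (2017). Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. In \emph{Proc. STOC}.

\bibitem[Cohen et~al.(2018)]{cohen18}
Cohen, M.B., Kelner, J., Kyng, R., Peebles, J., Peng, R., Rao, A.B., and Sidford, A. (2018). Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In \emph{Proc. FOCS}.

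\bibitem[Cormode and Muthukrishnan(2005)]{cormode}
Cormode, G. and Muthukrishnan, S. (2005). What's hot and what's not: tracking most frequent items dynamically. \emph{ACM Trans. Database Syst.}, 30(1).

\bibitem[Derezi\'nski et~al.(2026)]{derezinski}
Derezi\'nski, M., Epperly, E.N., and Meyer, R.A. (2026). The matrix-vector complexity of $Ax=b$. arXiv preprint.

\bibitem[Gargiani et~al.(2023)]{gargiani23}
Gargiani, M., Liao-McPherson, D., Zanelli, A., and Lygeros, J. (2023). Inexact GMRES policy iteration for large-scale Markov decision processes. In \emph{Proc. IFAC World Congress}. arXiv:2211.04299.

\bibitem[Gargiani et~al.(2024)]{gargiani24}
Gargiani, M., Sieber, R., Balta, E., Liao-McPherson, D., and Lygeros, J. (2024). Inexact policy iteration methods for large-scale Markov decision processes. arXiv:2404.06136.

\bibitem[Goyal and Grand-Cl\'ement(2023)]{goyal}
Goyal, V. and Grand-Cl\'ement, J. (2023). A first-order approach to accelerated value iteration. \emph{Oper. Res.}, 71(2). arXiv:1905.09963.

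\bibitem[Indyk(2006)]{indyk}
Indyk, P. (2006). Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM}, 53(3).

\bibitem[Jambulapati et~al.(2023)]{jambulapati}
Jambulapati, A., Li, J., Musco, C., Shiragur, K., Sidford, A., and Tian, K. (2023). Structured semidefinite programming for recovering structured preconditioners. In \emph{Proc. NeurIPS}.

\bibitem[Jin et~al.(2024)]{jin}
Jin, Y., Karmarkar, I., Sidford, A., and Wang, J. (2024). Truncated variance reduced value iteration. In \emph{Proc. NeurIPS}.

\bibitem[Kapralov et~al.(2014)]{kapralov}
Kapralov, M., Lee, Y.T., Musco, C., Musco, C., and Sidford, A. (2014). Single pass spectral sparsification in dynamic streams. In \emph{Proc. FOCS}.

\bibitem[Lee and Ryu(2023)]{leeryu}
Lee, J. and Ryu, E.K. (2023). Accelerating value iteration with anchoring. In \emph{Proc. NeurIPS}.

\bibitem[Monemizadeh and Woodruff(2010)]{monemizadeh}
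Monemizadeh, M. and Woodruff, D.P. (2010). 1-pass relative-error $L_p$-sampling with applications. In \emph{Proc. SODA}.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski}
Nemirovski, A.S. and Yudin, D.B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem[Putterman and Pyne(2023)]{putterman}
Putterman, A. and Pyne, E. (2023). Near-optimal derandomization of medium-width branching programs. In \emph{Proc. STOC}.

\bibitem[Saad and Schultz(1986)]{saad}
Saad, Y. and Schultz, M.H. (1986). GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. \emph{SIAM J. Sci. Stat. Comput.}, 7(3), 856--869.

\bibitem[Saks and Zhou(1999)]{saks}
Saks, M. and Zhou, S. (1999). $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{J. Comput. Syst. Sci.}, 58(2).

\end{thebibliography}

\end{document}
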